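# Double Robustness of Targeted Regularization from the Sign of the Update

Claude

*Autonomous unpublished manuscript*

**Abstract.** Targeted regularization trains a neural network so that its plug-in estimate of a causal effect is doubly robust. For exposure shifts, the main theorem of Tec, Josey, Mudele and Dominici says that both nuisance models are consistent, and that the estimate has error $O_p(n^{-1/2}+r_1r_2)$, where $r_1,r_2$ are the nuisance rates. We give a simpler proof. The targeting update moves every prediction in the same direction, so the score equation determines its weighted $L^1$ size exactly. The triangle inequality then gives the product rate. We need no Taylor expansion, no rate for the perturbation parameter, and no uniform bound on products of the two fitted models. We also show that one alternative in the printed hypotheses, which the original proof does not treat, is insufficient, and we repair it.

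## 1 Introduction

Doubly robust estimators are useful because the errors of their two nuisance models enter through a product. Targeted learning obtains this property for a plug-in estimator by perturbing the outcome model until it solves a score equation [11]. *Targeted regularization* (TR) builds the perturbation into the training loss of a neural network [8, 9]. Tec et al. [10] developed TR for the *shift-response function* (SRF), the mean outcome after a change in the distribution of an exposure. Their Theorem 2 is the statistical guarantee for the resulting method, TRESNET.

The difficulty in that theorem is that the rate $r_1$ describes the outcome model *before* the perturbation, while the estimator uses the model *after* it. The proof in [10] first applies a uniform bound to the whole estimated influence function and identifies a population remainder. It then linearizes the inverse link, solves the linearized score equation for the perturbation parameter, and bounds the numerator and denominator of the solution. We show that a short inequality between sample averages replaces these steps.

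*Contributions.* First, we prove a deterministic product bound for any update of constant sign (Theorem 1). Second, we deduce both conclusions of the theorem of [10] (Theorem 2), including for unbounded outcomes such as Poisson counts. No result of [10] is used.

One hypothesis needs correction. As printed, the theorem drops the complexity condition on *both* function classes when *one* model is exact, although its proof uses both conditions. That version is false (Appendix B). We drop the condition only for the class of the exact model.

*Related work.* The closest proof, and the only earlier proof of this theorem known to us, is that of [10], which adapts Nie et al. [8]. Our consistency step keeps their idea of comparing the fit with the truth under a vanishing regularization weight. The simplification is in the rate step.

Shift estimands and their weighted targeting step come from [3, 4], and the product form of the error is classical (see [5]). That targeting preserves the accuracy of an initial fit is also familiar. Cai and van der Laan [1] prove it for a loss-based dissimilarity, and Liu et al. [13] bound the perturbation parameter through the curvature of the loss. Later analyses of TR for other estimands use von Mises expansions [2, 7]. We have not seen the sign of the update used for this purpose.

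## 2 Problem Statement: The Mean Outcome under a Shift

We observe $n$ independent copies of $(X,A,\tilde A,Y)$, consisting of covariates, an exposure, a shifted exposure and an outcome. Given $X=x$, the two exposures have densities $p(a\mid x)$ and $\tilde p(a\mid x)$. Write $U=(X,A)$ and $\tilde U=(X,\tilde A)$. The potential outcomes are $Y^a$, with $Y=Y^A$.

*The estimand.* The outcome function, the density ratio and the SRF are
$$
\mu(x,a)=\mathbb E[Y^a\mid X=x],\qquad w=\tilde p/p,\qquad \psi=\mathbb E\,\mu(\tilde U).
$$

*Causal identification.* We use the two assumptions of [10].

**Assumption 2.1 (Unconfoundedness).** For every $a$, the variables $A$ and $Y^a$ are independent given $X$.

**Assumption 2.2 (Positivity).** On $\{\tilde p>0\}$, the ratio $p/\tilde p$ lies between two positive constants.

The first gives $\mathbb E[Y\mid X=x,A=a]=\mathbb E[Y^a\mid X=x]$, and the second permits a change of measure. Thus, for bounded $f$,
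$$
\mathbb E[Y\mid U]=\mu(U),\qquad \mathbb E f(\tilde U)=\mathbb E[w(U)f(U)]. \tag{1}
$$

*The outcome distribution.* Given $U$, the outcome has density $\exp\{y\theta-\Lambda(\theta)\}$ with respect to a fixed measure, where $\theta=g(\mu(U))$. The inverse link $h=g^{-1}=\Lambda'$ is strictly increasing, and the loss is $\ell(\theta,y)=\Lambda(\theta)-y\theta$. We take $\Lambda$ to be finite on $\mathbb R$, as for Gaussian, Bernoulli and Poisson outcomes. Appendix A covers restricted domains.

*Multiple shifts.* There may be a fixed number $J$ of shifts, each with its own $\tilde U_j$, $w_j$ and $\psi_j$. Conditions on vector-valued functions apply to each coordinate. We omit $j$ when a formula concerns one shift.

## 3 Double Robustness of Targeted Regularization

*Additional notation.* We write $\mathbb P$ for expectation over a new observation and $\mathbb P_n$ for the sample mean. Functions without an argument are evaluated at $U$, except in $\tilde{\mathbb P}_nf=n^{-1}\sum_i f(\tilde U_i)$. The norm $\|\cdot\|_2$ is that of $L^2(\mathbb P)$, and $\|\cdot\|_\infty$ is the pointwise supremum. With independent fair signs $\sigma_i$, let
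$$
\mathrm{Rad}_n(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=1}^n\sigma_if(U_i)\Big|.
$$
Suprema are assumed measurable. Call $\mathcal F$ *small* if it is uniformly bounded and $\mathrm{Rad}_n(\mathcal F)=O(n^{-1/2})$.

Like [10], we rely on the uniform law of large numbers. Appendix A derives the following form from symmetrization and contraction.

**Lemma 1.** *(a) A single bounded function and a bounded set of constants are small. Sums of small classes are small, as is the image of a small class under a scalar Lipschitz map.*

*(b) Let $\mathcal F$ be small, and let $\xi$ be a function of the observation with $\mathbb E[|\xi|^3\mid U]$ bounded. Uniformly over $f\in\mathcal F$, the means $\mathbb P_n[\xi f]$ and $\tilde{\mathbb P}_nf$ are within $O_p(n^{-1/2})$ of their expectations.*

### 3.1 The Estimator and Its Update

For an outcome model $m\in\mathcal M$ and a density ratio model $v\in\mathcal W$, define
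$$
\begin{aligned}
\mathcal R_0(m,v)&=\mathbb P_n\,\ell(g(m),Y)+\frac{\alpha}{2J}\sum_{j}\Big\{\mathbb P_n\log(1+v_j)+\tilde{\mathbb P}_{n,j}\log(1+1/v_j)\Big\},\\
\mathcal R^{\rm tr}(m,v,\epsilon)&=\sum_j\mathbb P_n\big[v_j\,\ell(g(m)+\epsilon_j,Y)\big].
\end{aligned}
$$
The first line combines the likelihood and classification losses of [10]. Given $\alpha>0$ and $0<\beta_n\to0$, let $(\hat\mu,\hat w,\hat\epsilon)$ minimize $\mathcal R_0+\beta_n\mathcal R^{\rm tr}$ over $\mathcal M\times\mathcal W\times\mathbb R^J$. For each shift, set
$$
\tilde\mu=h\big(g(\hat\mu)+\hat\epsilon\big),\qquad \hat\psi^{\rm tr}=\tilde{\mathbb P}_n\tilde\mu .
$$
The derivative in $\epsilon$ vanishes at the minimum, which gives the score equation
$$
\mathbb P_n[\hat w(\tilde\mu-Y)]=0. \tag{2}
$$

The displayed definitions in [10] omit the weight in $\mathcal R^{\rm tr}$ and the tilde on $A$ in the estimator. We have restored both, since the proofs there use (2) and evaluate $\tilde\mu$ at $\tilde U$. The weight can instead be placed inside the perturbation, and the same proof applies (Appendix A).

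Since $h$ is increasing, $\tilde\mu-\hat\mu$ has the sign of $\hat\epsilon$ at every point. This alone yields a product bound.

**Theorem 1.** *Let $\mu,\hat\mu,\tilde\mu,w$ and $\hat w>0$ be any functions such that $\tilde\mu-\hat\mu$ does not change sign. Put $D=\mathbb P_n[\hat w(\tilde\mu-\mu)]$. Then*
$$
\big|\mathbb P_n[w(\tilde\mu-\mu)]-D\big|\le\|w/\hat w-1\|_\infty\Big(|D|+2\,\mathbb P_n\big[\hat w|\hat\mu-\mu|\big]\Big).
$$

*Proof.* The constant sign lets us take the absolute value outside the mean:
$$
\mathbb P_n\big[\hat w|\tilde\mu-\hat\mu|\big]=\big|\mathbb P_n[\hat w(\tilde\mu-\hat\mu)]\big|\le|D|+\mathbb P_n\big[\hat w|\hat\mu-\mu|\big]. \tag{3}
$$
By the triangle inequality, $\mathbb P_n[\hat w|\tilde\mu-\mu|]\le|D|+2\,\mathbb P_n[\hat w|\hat\mu-\mu|]$. The claim follows, because its left side equals $|\mathbb P_n[(w/\hat w-1)\,\hat w(\tilde\mu-\mu)]|$. ∎

### 3.2 Consistency and the Product Rate

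We can now prove the main theorem of [10].

**Theorem 2.** *Let Assumptions 2.1 and 2.2 hold, with $\mu\in\mathcal M$ and $w\in\mathcal W$. Assume that:*

- *(i) $\mathcal M$, $\mathcal W$ and $1/\mathcal W$ are uniformly bounded;*
- *(ii) $\mathrm{Rad}_n(\mathcal M)=O(n^{-1/2})$ unless $\hat\mu=\mu$, and $\mathrm{Rad}_n(\mathcal W)=O(n^{-1/2})$ unless $\hat w=w$;*
- *(iii) for each outcome value $y$, the loss $t\mapsto\ell(g(t),y)$ is Lipschitz on the values taken by $\mathcal M$;*
- *(iv) $\Lambda$ and $g$ are of class $C^2$.*

*Then:*

1. *$\|\hat\mu-\mu\|_2$ and $\|\hat w-w\|_2$ tend to zero in probability.*
2. *If $\|\hat\mu-\mu\|_\infty=O_p(r_1(n))$ and $\|\hat w-w\|_\infty=O_p(r_2(n))$, then*
$$
\max_j|\hat\psi_j^{\rm tr}-\psi_j|=O_p\big(n^{-1/2}+r_1(n)r_2(n)\big).
$$

The Lipschitz constant in (iii) may depend on $y$, so the outcome need not be bounded.

*Proof.* We first place all fitted functions in small classes, and then prove the two conclusions in turn.

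*Bounded ranges.* If a model is exact, replace its class by the singleton containing the truth. The fitted triple is still a minimizer, so we may assume that $\mathcal M$ and $\mathcal W$ are both small.

Subtracting the losses at two outcome values shows that $g$ is Lipschitz on the values of $\mathcal M$. Hence there is $K\ge1$ with $|g(m)|\le K$ and $1/K\le v\le K$ throughout the two classes. Also, $\mathbb E[e^{\pm Y}\mid U]=e^{\Lambda(g(\mu)\pm1)-\Lambda(g(\mu))}$ is bounded. Lemma 1(b) therefore applies with $\xi=1$, $w$, $Y$ or $Y-\mu$.

By (1), $\mathbb P[v(Y-\mu)]=0$ for every $v\in\mathcal W$. So (2) and Lemma 1 give
$$
D=\mathbb P_n[\hat w(\tilde\mu-\mu)]=\mathbb P_n[\hat w(Y-\mu)]=O_p(n^{-1/2}). \tag{4}
$$
If $\hat\epsilon>2K+1$, then $\tilde\mu-\mu\ge h(K+1)-h(K)$ everywhere, so $D$ is at least a fixed positive constant. The case $\hat\epsilon<-2K-1$ is symmetric. By (4), with probability tending to one, $|\hat\epsilon|\le2K+1$ for all shifts. We work on this event. There $\tilde\mu$ belongs to $\{h(g(m)+\epsilon):m\in\mathcal M,\ |\epsilon|\le2K+1\}$, which is small by Lemma 1(a).

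*Step 1: consistency.* At both $(\hat\mu,\hat w,\hat\epsilon)$ and $(\mu,w,0)$ we have $|\mathcal R^{\rm tr}|\le C(1+\mathbb P_n|Y|)=O_p(1)$. Comparing these triples gives $\mathcal R_0(\hat\mu,\hat w)\le\mathcal R_0(\mu,w)+O_p(\beta_n)$. By Lemma 1, applied term by term, $\mathcal R_0$ is uniformly within $O_p(n^{-1/2})$ of its expectation $\mathcal R^*$. Hence
$$
\mathcal R^*(\hat\mu,\hat w)-\mathcal R^*(\mu,w)\le O_p(\beta_n+n^{-1/2}).
$$
By (1) and the fundamental theorem of calculus, the left side equals
$$
\mathbb P\int_\mu^{\hat\mu}(t-\mu)\,g'(t)\,dt+\frac{\alpha}{2J}\sum_j\mathbb P\int_{w_j}^{\hat w_j}\frac{t-w_j}{t(1+t)}\,dt .
$$
On the respective ranges of integration, $g'(t)\ge1/\max_{[-K,K]}\Lambda''$ and $t(1+t)\le K(1+K)$. The expression is therefore at least a positive constant times $\|\hat\mu-\mu\|_2^2+\sum_j\|\hat w_j-w_j\|_2^2$. This proves the first conclusion.

*Step 2: the product rate.* By (1) and two applications of Lemma 1,
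$$
\hat\psi^{\rm tr}-\psi=\mathbb P[w(\tilde\mu-\mu)]+O_p(n^{-1/2})=\mathbb P_n[w(\tilde\mu-\mu)]+O_p(n^{-1/2}).
$$
Apply Theorem 1, using (4) and $\|w/\hat w-1\|_\infty\le K\|\hat w-w\|_\infty\le K^2$. We obtain
$$
|\hat\psi^{\rm tr}-\psi|\le2K^2\,\|\hat w-w\|_\infty\,\mathbb P_n|\hat\mu-\mu|+O_p(n^{-1/2}). \tag{5}
$$
Since $\mathbb P_n|\hat\mu-\mu|\le\|\hat\mu-\mu\|_\infty$ and there are finitely many shifts, the second conclusion follows. ∎

## 4 Discussion and Limitations

The product rate comes from the positivity of the weights and the monotonicity of the link. The two fitted models are multiplied only inside a deterministic inequality, and all we need to know about the size of $\hat\epsilon$ is that it stays bounded. The argument also gives more than the theorem states. Lemma 1 shows that $\mathbb P_n|\hat\mu-\mu|=\mathbb P|\hat\mu-\mu|+O_p(n^{-1/2})$, so by (5) it suffices for $r_1$ to be an $L^1(\mathbb P)$ rate.

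The sign argument does not apply directly when the weights take both signs, as when a treatment contrast is targeted with a single parameter. Theorem 2 also shares the scope of the original result. It concerns a global minimizer, fixed function classes and finitely many shifts, and it gives a rate rather than a limiting distribution.

## A Additional Proofs

*Proof of Lemma 1.* We use two textbook inequalities.

- **Symmetrization** [12, Lemma 2.3.1]. For i.i.d. observations $O_i$ and a class of integrable functions $F$,
$$\mathbb E\sup_F|(\mathbb P_n-\mathbb P)F|\le\frac2n\,\mathbb E\sup_F\Big|\sum_i\sigma_iF(O_i)\Big|.$$
- **Contraction** [6, Theorem 4.12]. If $T\subset\mathbb R^n$ is bounded and each $\phi_i$ is $L$-Lipschitz with $\phi_i(0)=0$, then
$$\mathbb E\sup_{t\in T}\Big|\sum_i\sigma_i\phi_i(t_i)\Big|\le2L\,\mathbb E\sup_{t\in T}\Big|\sum_i\sigma_it_i\Big|.$$

Part (a) follows from $\mathbb E|\sum_i\sigma_ia_i|\le(\sum_ia_i^2)^{1/2}$, the triangle inequality, and contraction. For the last, extend the Lipschitz map to $\mathbb R$ and subtract its value at zero.

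For bounded $\xi$, the claim about $\mathbb P_n[\xi f]$ in (b) is immediate from the two inequalities. Unbounded $\xi$ and the shifted sample, which the argument in [10] also requires, are handled by one observation. Suppose that $I\in\{0,1\}$, $0<q\le1$, and $\Pr(V\in B,\,I=1)\le q\Pr(U\in B)$ for all measurable $B$. Then independent copies of $(V,I)$ satisfy
$$
\mathbb E\sup_{f\in\mathcal F}\Big|\sum_i\sigma_iI_if(V_i)\Big|\le C\sqrt{nq}, \tag{6}
$$
where $C$ depends only on $\mathcal F$.

To see this, let $\rho\le1$ be the density of $\Pr(V\in\cdot\,,I=1)$ with respect to $q\Pr(U\in\cdot)$. The terms with $I_i=1$ can be generated by drawing $U_i$, keeping it with probability $q$, and then keeping each survivor with probability $\rho(U_i)$. Contraction removes the second selection at the cost of a factor 2. What remains is a Rademacher sum over $N\sim\mathrm{Bin}(n,q)$ independent copies of $U$. Smallness bounds its expected supremum by a constant times $\mathbb E\sqrt N\le\sqrt{nq}$, proving (6).

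For the shifted sample, assign the observations independently and uniformly to $k\ge\|w\|_\infty$ groups. Apply (6) to each group with $V=\tilde U$ and $q=1$.

For the multiplier $\xi$, absorb its sign into $\sigma$ and write $|\xi|=\int_0^\infty\mathbf 1\{|\xi|>t\}\,dt$, as in the classical multiplier inequality [12, Lemma 2.9.1]. By the conditional Markov inequality, (6) applies with $V=U$, $I=\mathbf 1\{|\xi|>t\}$ and $q(t)=\min(1,C't^{-3})$. The integral of $\sqrt{q(t)}$ is finite.

Both Rademacher sums thus have expected supremum $O(\sqrt n)$. Symmetrization and Markov's inequality finish the proof. ∎

The next two paragraphs concern variants of the setting and are not needed for Theorem 2 as stated.

*The weight inside the perturbation.* Suppose each shift contributes $\mathbb P_n\,\ell(g(m)+\epsilon v,Y)$ to the regularizer, and $\tilde\mu=h(g(\hat\mu)+\hat\epsilon\hat w)$. Equation (2) still holds, and the update has constant sign because $\hat w>0$. Replace the threshold $2K+1$ by $B=K(2K+1)$. The class $\{\epsilon v:|\epsilon|\le B,\ v\in\mathcal W\}$ has complexity $B\,\mathrm{Rad}_n(\mathcal W)$, so $\tilde\mu$ again lies in a small class. Steps 1 and 2 are unchanged.

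*A restricted parameter space.* Suppose $\Lambda$ is finite exactly on an open interval $\Theta$. By Fatou's lemma it diverges at any finite endpoint, so $h$ is unbounded there. Conditions (i) and (iii) then confine the values of $g(m)$ to some $[a,b]\subset\Theta$. Choose $\delta>0$ with $[a-\delta,b+\delta]\subset\Theta$.

Using $[a,b]$ in place of $[-K,K]$ and $\delta$ in place of $1$, the argument for bounded ranges gives (4), and gives $|\hat\epsilon|\le b-a+\delta$ with probability tending to one. At the fitted triple, Step 1 needs only a lower bound on $\mathcal R^{\rm tr}$. This holds because the convex function $\Lambda$ is bounded below on bounded sets.

Consistency, Lemma 1 and (3) now give $\mathbb P_n|\tilde\mu-\hat\mu|=o_p(1)$. Since $|h(\theta\pm\delta)-h(\theta)|$ is bounded away from zero on $[a,b]$, we get $|\hat\epsilon|\le\delta$ with probability tending to one. Thus $\tilde\mu$ lies in a small class, and Step 2 applies.

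## B Two Examples: One Exact Model Is Not Enough

Condition (ii) as printed in [10] restricts neither class when $\hat\mu=\mu$ or $\hat w=w$. In each case, both conclusions can fail.

Take no covariates, $A$ uniform on $[-1,1]$, and $\tilde A=-A$. Let $Y$ be an independent fair sign, so that $\Lambda=\log\cosh$ and $h=\tanh$. Then $\mu=0$, $w=1$ and $\psi=0$. In both examples, Assumptions 2.1 and 2.2 and conditions (i), (iii) and (iv) hold. A minimizer exists once both signs occur in the sample.

*An exact density ratio.* Let $\mathcal W=\{1\}$, and let $\mathcal M$ contain all measurable functions into $[-\frac12,\frac12]$. The objective depends on $m$ only at $A_1,\dots,A_n$. Take any minimizer and redefine $\hat\mu$ at all other points to be $\frac12$ if $\hat\epsilon\ge0$, and $-\frac12$ otherwise. The result is still a minimizer, and $\|\hat\mu-\mu\|_2=\frac12$. Almost surely no $\tilde A_i$ is an observed exposure, so $|\hat\psi^{\rm tr}|\ge\frac12$, although $r_2=0$. Since $\hat w=1$, this example does not depend on where the weight is placed in the loss.

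*An exact outcome model.* Let $\mathcal M=\{0\}$. Let $\mathcal W$ contain the measurable functions into $\{\frac12,1,2\}$ such that, for every $a$, at least one of $v(a),v(-a)$ equals $1$. Up to the factor $1/n$, observation $i$ contributes
$$
\frac\alpha2\log\big\{(1+v(A_i))(1+1/v(-A_i))\big\}+\beta_nv(A_i)\,\ell(\epsilon,Y_i).
$$
Almost surely the pairs $(v(A_i),v(-A_i))$ can be chosen separately. The product in braces is $3$ for $(\frac12,1)$ and $(1,2)$, is $4$ for $(1,1)$, and is $6$ for the other two pairs. As $\ell\ge-\log2$, only the first two pairs can be optimal once $\beta_n<\alpha/2$.

The fit therefore minimizes $\sum_iv_i\,\ell(\epsilon,Y_i)$ over $v_i\in\{\frac12,1\}$ and $\epsilon\in\mathbb R$. This sum vanishes at $\epsilon=0$, and its derivative there is nonzero for some choice of weights. Hence the minimum is negative and $\hat\epsilon\ne0$.

Let $s$ be the sign of $\hat\epsilon$. The loss $\ell(\hat\epsilon,Y_i)$ is negative when $Y_i=s$ and positive otherwise, so $\hat w(A_i)=(3+sY_i)/4$. By (2),
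$$
|\hat\psi^{\rm tr}|=\left|\frac{3\,\mathbb P_nY+s}{3+s\,\mathbb P_nY}\right|\longrightarrow\frac13
$$
in probability, although $r_1=0$. Finally, away from the points $\pm A_i$ we may set $\hat w=2$ on $(0,1]$ and $\hat w=1$ elsewhere, which gives $\|\hat w-w\|_2^2=\frac12$.
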